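# Prediction and Identification of Time Delay Boolean Networks: When Exhaustive Search Can Be Beaten

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for inferring a gene with $K$ regulators among $n$ genes examine about $n^K$ candidate sets. A constant fraction of this exponent can be saved when the inputs are uniformly random, but expression profiles are not. This study obtains such a saving without uniformity. Let $\omega<2.372$ be the exponent of matrix multiplication.

For $K\ge3$, we learn a Boolean rule from an arbitrary sequence of error-free transitions in time about $2^{O(K)}n^{(\omega/3+\varepsilon)K}$ per step. The number of prediction errors is $2^{O(K)}\log n$ plus an $\varepsilon$ fraction of the number of delayed responses. In particular, functions of $K$ variables can be learned improperly under every distribution, to constant accuracy, in time $2^{O(K)}n^{0.8K}$.

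For fixed $K\ge2$, suppose that the regulators have independent, nondegenerate random delays, and that the unknown misclassification rate is bounded below $1/2$. From one time series of length $O(\log n)$ we find, in time $O(n^{\omega(K+1)/3+\varepsilon})$, every regulator needed to explain a constant fraction of the steps, and no false regulator. The same bounds hold for the graph of a nondegenerate Markov random field of order $K+1$ and bounded width.

Finally, we consider data promised only to satisfy the coverage condition of Chueh and Lu. In that case their exponent $K+1$ is optimal under the Strong Exponential Time Hypothesis.

## Introduction

A regulatory network has many genes and few measured profiles, so inference must be economical in both data and computation. For Boolean networks [1], the first requirement is well understood. If the indegree is at most $K$, then $O(\log n)$ uniformly random transitions determine the network [2]. Chueh and Lu [3] extended this bound to time delay Boolean networks, in which a rule may permit a response without forcing it. Their reconstruction procedure scores every set of $K$ inputs for every target and takes time $O(n^{K+1}\log n)$. They identify this scoring as the main cost, and time series as the next application.

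Several ways of shortening the search have been proposed. For deterministic networks, fingerprints and matrix multiplication save about one factor of $n$ [4]. In learning theory, a function of $K$ out of $n$ variables is called a $K$-junta. Under uniform inputs, juntas can be learned in time about $n^{0.6K}$ without noise [5,6] and $n^{\omega K/3}$ with noise [6–8]. Larger savings are possible for randomly perturbed distributions [9], for random walks [10], and for dynamics whose individual updates are observed [11]. For arbitrary inputs, the available methods are enumeration and multiplicative weights over all $n^K$ monomials [12]; see [13] for a recent account and for hardness results. We know of no earlier algorithm that saves a constant fraction of the exponent in this setting.

The same gap occurs for graphical models. The general algorithms for a Markov random field of order $K+1$ take time at least $n^{K+1}$ from independent samples [14–16]. The standard hard instance, a noisy parity, can be solved with exponent $\omega(K+1)/3$.

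In this study we bring the exponent of noisy parity to these general problems, and we show where this cannot be done. Table 1 summarizes the results.

**Table 1. Exponent of $n$ in the running time, up to an arbitrarily small loss.**

| Task | Assumption on the data | Exhaustive search | This study |
|---|---|---|---|
| Predict one gene, $K\ge3$ (Theorem 1) | Error-free; arbitrary inputs and delays | $K$ | $\omega K/3$ |
| Find all essential regulators, $K\ge2$ (Theorem 2) | One noisy time series; regulators randomly delayed | $K+1$ | $\omega(K+1)/3$ |
| Find the graph of a Markov random field of order $K+1\ge3$ (Theorem 3) | Independent samples; bounded width; nondegenerate | $K+1$ | $\omega(K+1)/3$ |
| Identify the network (Theorem 4) | Coverage only; arbitrary delays | $K+1$ | $K+1$ is necessary under SETH |

The main device is a smooth substitute for the largest of the $n^K$ correlations. It can be evaluated to high relative accuracy on every data set without listing the correlations.

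The proofs use several earlier ideas:

- The evaluation combines the tensor amplification and aggregation of Valiant [6], refined in [7,8], with the second moment sketch of [17].
- The use of a potential follows balancing games [18] and $p$-norm algorithms [19]. A general connection between refutation and distribution-free learning appears in [20,21].
- Greedy conditioning comes from [14,15], and the correction for misclassification comes from [22].
- Estimating the error rate from an empty cell is the idea behind the $p$-score of [3].
- The lower bound rests on a communication protocol of [23], which extends [24].

Logarithms are to base 2. Algorithms are randomized, and time counts arithmetic operations. The bound $\omega<2.372$ is from [25].

### Time Delay Boolean Network

Gene $i$ has a resting value $b_i\in\{0,1\}$ and a Boolean rule $f_i$, which may be constant. The set $S_i$ of genes on which $f_i$ depends has size at most $K$, and its members are the *regulators* of $i$. An input state $x$ is followed by the output

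$$x_i'=b_i\oplus\big(f_i(x)\,\xi_i\big),\qquad \xi_i\in\{0,1\}.$$

The gene is *blocked* if $f_i(x)=0$ and *enabled* otherwise. A *delay* occurs when it is enabled and $\xi_i=0$. The similarity relationship of [3] is the case in which $\xi_i$ is always 1. The prerequisite relationship allows both values.

The data are $T$ input/output pairs. They are *$\gamma$-covering* if every combination of values of $2K$ input genes and one output gene that the network allows occurs in at least $\gamma T$ pairs. This is a quantitative form of the hypothesis of Proposition 1 in [3].

A regulator $j$ of $i$ is *$\gamma$-essential* if every Boolean function of at most $K$ genes that does not involve $j$ differs from $f_i$ on at least $\gamma T$ true input states. In $\gamma$-covering data all regulators are $\gamma$-essential, since two different rules disagree on some pattern of $2K$ genes.

### Random Delays and Noisy Profiles

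Fix $\delta\in(0,1/2)$. In the random model, the variables $\xi_i$ are independent over genes and transitions, and equal 1 with probability $q_i\ge\delta$. Thus

$$g_i(x):=\Pr(X_i'=1\mid X=x)=b_i+(1-2b_i)q_if_i(x).$$

Each recorded bit is reversed independently with probability $p\le1/2-\delta$. Stars denote recorded values. The rules, the resting values, the $q_i$ and $p$ are all unknown. We consider two designs.

- **Time series.** The network runs from an arbitrary state $X(0)$, and the pairs are $(X(t),X(t+1))$ for $1\le t\le T$. Every gene $j$ that is a regulator has $q_j\le1-\delta$. No mixing is assumed.
- **Independent pairs.** The inputs are drawn independently from any distribution in which each gene takes each value with conditional probability at least $\delta$, given all other genes.

## Methods

### Box Sums

For a set $B$ of genes put $\chi_B(x)=\prod_{j\in B}(1-2x_j)$. Define $\chi_J$ in the same way for a tuple $J\in[n]^K$. We adjoin a gene that is always 0 and count it in $n$, so that the tuples represent exactly the $\chi_B$ with $|B|\le K$. A function of $K$ genes bounded by 1 is a combination of these, with absolute coefficients summing to at most $2^K$.

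Let $\hat{\mathbb E}$ denote the average over the rows of a data set. A *label* $y$ assigns a number to each row, and its correlation vector is $c(J)=\hat{\mathbb E}[y\chi_J]$.

Given $\rho\in(0,1/2]$ and $\nu\in(0,1]$, put

$$w=\Big\lceil\frac{\nu K\log n}{\log(1/\rho)}\Big\rceil,\qquad \kappa=\rho^{-1/(2\nu)}.$$

Then

$$\rho^{-2w}\le\rho^{-2}n^{2\nu K},\qquad n^{K/(2w)}\le\kappa. \tag{1}$$

A *box* is a product of $K$ intervals of $[n]$. Proposition 1 gives a partition of $[n]^K$ into boxes $Q$, and a fast way to estimate all the *box sums*

$$G_Q(c)=\rho^{2w}+\sum_{J\in Q}c(J)^{2w}.$$

The constant term has two purposes. It makes a relative approximation affordable, and it makes $\log G_Q$ vary slowly with $c$.

### Prediction Algorithm

We consider one gene with resting value 0; for resting value 1, complement the output. In round $t$ the algorithm receives $x_t$, announces "blocked" or "enabled", and then sees the output $y_t\le f(x_t)$. An adaptive adversary may choose the inputs and the delays.

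The algorithm makes an *error* if it announces "blocked" and $y_t=1$, or if it announces "enabled" and $f(x_t)=0$. Without delays, these are the usual mistakes of online learning.

Given $\varepsilon\in(0,1]$, put $\beta=\varepsilon/6$, $\rho=\beta^22^{-K-2}$ and $\nu=\varepsilon/4$. Let $\ell$ be the least integer with $P:=2w\ell\ge K\log n+2$, and put

$$m=\lceil4P\kappa^2/\rho^2\rceil,\qquad \Phi(c)=\sum_QG_Q(c)^\ell,\qquad v(x)=\big(\chi_J(x)\big)_{J\in[n]^K}.$$

The algorithm keeps a list of pairs $(x,r)$, initially empty. The list represents the vector $c=\frac1m\sum r\,v(x)$, which is never written out. Round $t$ has four steps.

1. Estimate $\Phi(c+v(x_t)/m)$ and $\Phi(c-\beta v(x_t)/m)$, using box sums of relative accuracy $1/(8\ell m)$.
2. Announce "blocked" if the first estimate is smaller, and "enabled" otherwise.
3. If "blocked" was announced and $y_t=1$, store $(x_t,1)$. If "enabled" was announced and $y_t=0$, store $(x_t,-\beta)$.
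4. If the list has $m$ pairs, empty it. This ends an *epoch*.

### Screening Algorithm

The input is one label or $n$ labels, each bounded by a constant $M\ge1$, and a tolerance $\eta\in(0,1)$. Each label comes with a forbidden set of at most $K$ genes.

For each label $y$ we grow a set $C$, initially empty. Let $h$ be the empirical mean of $y$ given the recorded values of the genes in $C$, with $h=0$ on unseen patterns. We use $\rho=\eta/(2M)$ and $\nu=\varepsilon/(4K)$.

A *search* has three steps.

1. Mask each gene independently with probability $1/2$, by replacing its column with zeros.
2. Estimate the box sums of all residuals $(y-h)/(2M)$ to relative accuracy $1/10$.
3. Consider each label whose forbidden set is entirely masked. If it has a box with estimate at least $1.8\rho^{2w}$, scan one such box and return its tuple of largest absolute correlation.

A round consists of $O(\log n)$ searches. If a label receives tuples, the unmasked genes of one of them are added to its set $C$. Otherwise the label is finished.

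### Identification Algorithm with Noisy Profiles

For a trial error rate $p'\in[0,1/2-\delta]$, replace a recorded bit $x^*$ by $\tilde x=(x^*-p')/(1-2p')$. For a pattern $a$ on a set $A$, put

$$\tilde 1[X_A=a]=\prod_{j\in A:\,a_j=1}\tilde X_j\prod_{j\in A:\,a_j=0}(1-\tilde X_j).$$

When $p'=p$, its mean given the true states is $1[X_A=a]$. The corrected contingency table for target $i$ is

$$\pi_{A,p'}(a,u)=\hat{\mathbb E}\big[\tilde1[X_A=a]\,\tilde1[X_i'=u]\big].$$

Put

$$\tau_1=\delta^{K+3}\gamma/8,\qquad \tau_2=2^{-K-4}\tau_1,\qquad \eta_3=\gamma^3\delta^2/100.$$

Then choose $\eta_2,\eta_1,\eta$ in this order, each sufficiently small in terms of $K,\delta,\gamma$ and its predecessors. The *grid* consists of the multiples of $\eta$. The following steps are carried out for all targets $i$ together.

1. **Candidates.** Start with the list $\{\emptyset\}$. For each listed $A$ with $|A|<K$, screen the labels
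$$\pm(\tilde X_i'-s)\,\tilde1[X_A=a] \tag{2}$$
with forbidden set $A$ and tolerance $\eta$. Use both signs, all patterns $a$, and all grid values $s\in[0,1]$ and $p'$. For every gene $j$ in a resulting set $C$, add $A\cup\{j\}$ to the list.

2. **Association.** Look for a subset $B$ of a listed set such that the empirical covariance of $X_i'^*$ and $\chi_B(X^*)$ is at least $\tau_1$ in absolute value. If there is none, return $\hat S_i=\emptyset$.

3. **Error rate.** Let $\hat p$ be the least grid value for which some listed $A$ has a cell with
$$\pi_{A,\hat p}(a,u)\le\eta_2\quad\text{and}\quad \pi_{A,\hat p}(a,0)+\pi_{A,\hat p}(a,1)\ge\tau_2.$$
If there is none, return $\hat S_i=\emptyset$.

4. **Selection.** Give each listed $A$ the score
$$\min_{g':\{0,1\}^A\to[0,1]}\ \sum_{a,u}\pi_{A,\hat p}(a,u)\,(u-g'(a))^2.$$
Retain the sets whose score is within $3\eta_3$ of the least. Return their intersection $\hat S_i$, together with the minimizer $\hat g_i$ for $A=\hat S_i$.

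## Results and Discussion

### Theoretical Results

We begin with the computation on which all the upper bounds rest. It assumes nothing about the data.

**Proposition 1.** *Fix $\omega'>\omega$. Consider $n_0\in\{1,n\}$ labels with values in $[-1,1]$, and suppose that $N:=(n_0n^K)^{1/3}\ge n$. There is a partition of $[n]^K$, independent of the data, into boxes of size at most $2^KN$ with the following property. For $\theta,\zeta\in(0,1)$, all box sums of all labels can be estimated within a factor $1\pm\theta$, with probability at least $1-\zeta$, in time*

$$2^{O(K)}N^{\omega'}\rho^{-2w}\,w\,\theta^{-4}\log^2(n/\zeta).$$

*For $K=1$ and $n_0=n$, the same holds with $N=\sqrt n$ and with $N^{\omega'+1}$ in place of $N^{\omega'}$.*

(Proof) Put $K_2=\lceil\log_nN\rceil$ and $K_1=K-K_2\ge1$. Since $N\ge n$, we have $N\le n^{K_2}\le N^2$, and hence $n_0\le N\le n_0n^{K_1}$.

Cut each of the first $K_1$ coordinates into $\lceil(N/n_0)^{1/K_1}\rceil$ nearly equal intervals. Cut each remaining coordinate into $\lceil N^{1/K_2}\rceil$ nearly equal intervals. Each box then has at most $2^Kn_0n^K/N^2=2^KN$ tuples. A label together with the first $K_1$ intervals can be chosen in at most $2^KN$ ways, and so can the last $K_2$ intervals.

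Draw $D$ independent sequences, each of $w$ independent uniform rows. Let $Y(s)$ be the product of the label over sequence $s$, and let $U_j(s)$ be the corresponding product of $1-2x_j$. Then

$$z(J)=\frac1D\sum_{s=1}^DY(s)U_{j_1}(s)\cdots U_{j_K}(s)$$

is an average of independent variables in $[-1,1]$ with mean $c(J)^w$. By Hoeffding's inequality, a choice $D=2^{O(K)}N\rho^{-2w}\theta^{-2}\log(n/\zeta)$ gives, with probability $1-\zeta/2$,

$$|z(J)-c(J)^w|\le\frac{\theta\rho^w}{8\sqrt{2^KN}}$$

for all labels and tuples. By the triangle inequality, $\big(\rho^{2w}+\sum_{J\in Q}z(J)^2\big)^{1/2}$ is then within a factor $1\pm\theta/8$ of $G_Q(c)^{1/2}$. It remains to estimate $\sum_{J\in Q}z(J)^2$ within a factor $1\pm\theta/2$.

Draw independent signs $\sigma_{l,j}$ for $l\in[K]$ and $j\in[n]$. For $Q=I_1\times\dots\times I_K$, put

$$F_Q=\sum_{J\in Q}z(J)\prod_{l=1}^K\sigma_{l,j_l}=\frac1D\sum_{s=1}^DY(s)\prod_{l=1}^K\Big(\sum_{j\in I_l}\sigma_{l,j}U_j(s)\Big). \tag{3}$$

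Over the signs, $\mathbb EF_Q^2=\sum_{J\in Q}z(J)^2$. Bonami's inequality for polynomials of degree $K$ [26] gives $\mathbb EF_Q^4\le9^K(\mathbb EF_Q^2)^2$. Take a median of $O(K\log(n/\zeta))$ averages, each of $O(9^K\theta^{-2})$ independent copies of $F_Q^2$. This has the required accuracy for all labels and boxes, with probability $1-\zeta/2$.

For one draw of the signs, split the product on the right of (3) after position $K_1$. All the values $F_Q$, for all labels, are then the entries of one matrix product, of dimensions at most $2^KN\times D\times2^KN$. Forming the two factors costs $2^{O(K)}D(n+N)$. Multiplying them in square blocks costs $2^{O(K)}(D/N)N^{\omega'}$. Computing all $Y(s)$ and $U_j(s)$ once costs $O(Dnw)$. These give the stated time.

For $K=1$, use $\lceil\sqrt n\rceil$ intervals. The product then has dimensions $n\times D\times\lceil\sqrt n\rceil$, and the rest is unchanged. ∎

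Next we show that the prediction algorithm attains a logarithmic error bound without maintaining $n^K$ weights.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there is a constant $c_0$ such that the following holds for all $3\le K\le n$ and $\zeta\in(0,1)$. The prediction algorithm spends time at most*

$$c_0^K\,n^{(\omega/3+\varepsilon)K}\log^2(2t/\zeta)$$

*in round $t$. With probability at least $1-\zeta$, for every $T$ and every Boolean function $f$ of at most $K$ genes satisfying $y_t\le f(x_t)$ for $t\le T$, it makes at most*

$$c_0^K\log n+\varepsilon\Delta$$

*errors in the first $T$ rounds. Here $\Delta$ is the number of delays in those rounds.*

(Proof) The two vectors in step 1 are correlation vectors of data sets with $m$ rows, after padding with zero labels. Apply Proposition 1 to each, with fresh randomness and failure probability $\zeta/(4t^2)$. We may then assume that all estimates are accurate.

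We have $P=O(K\log n)$ and $\kappa/\rho=2^{O(K)}$, with constants depending only on $\varepsilon$. Hence $m=2^{O(K)}\log n$. The time bound follows from (1) with $\omega'=\omega+\varepsilon/2$.

We first bound the growth of $\Phi$. By Hölder's inequality, (1) and $G_Q\ge\rho^{2w}$,

$$\sum_{J\in Q}|c(J)|^{2w-k}\le\kappa^kG_Q^{1-k/(2w)}\le(\kappa/\rho)^kG_Q\qquad(k=1,2).$$

Put $\lambda=P\kappa/(m\rho)$, so that $\lambda\le1$ and $\lambda^2m\le P/4$. Along the line $r\mapsto c+rv(x)/m$, the last display gives

$$|G_Q'|\le(\lambda/\ell)G_Q,\qquad G_Q''\le(\lambda/\ell)^2G_Q.$$

Therefore $|\Phi'|\le\lambda\Phi$ and $\Phi''\le\lambda^2\Phi$. For $|r|\le1$, Taylor's theorem yields

$$\Phi(c+rv(x)/m)\le(1+2\lambda^2)\Phi(c)+r\,\Phi'|_{r=0}.$$

The last term is nonpositive for one of $r=1$ and $r=-\beta$.

A pair is stored only with the value of $r$ whose estimated potential is not the larger. Using estimates costs a factor of at most $\big(\frac{1+\theta}{1-\theta}\big)^\ell\le e^{1/m}$, where $\theta=1/(8\ell m)$. An epoch starts with $\Phi\le n^K\rho^P$. At its end,

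$$\max_J|c(J)|^P\le\Phi(c)\le n^K\rho^P\cdot e\cdot e^{P/2}\le(4\rho)^P.$$

Consequently, every Boolean function $\varphi$ of at most $K$ genes satisfies

$$\Big|\sum_{(x,r)\text{ stored}}r\,\varphi(x)\Big|\le2^K\cdot4\rho m=\beta^2m. \tag{4}$$

Divide the $m$ pairs of a completed epoch into three classes:

- $N_1$ pairs with $r=1$, which must have $f(x)=1$;
- $N_2$ pairs with $r=-\beta$ and $f(x)=0$;
- $N_3$ pairs with $r=-\beta$ and $f(x)=1$.

The epoch contains exactly $N_1+N_2$ errors and at least $N_3$ delays. Taking $\varphi=1-f$ in (4) gives $N_2\le\beta m$. Taking $\varphi=f$ gives $N_1\le\beta N_3+\beta^2m\le2\beta m$. Hence $N_1+N_2\le\varepsilon m/2\le\varepsilon N_3$. The unfinished epoch contributes fewer than $m$ errors. ∎

With $\Delta=0$, Theorem 1 gives distribution-free learning of juntas. Run the algorithm on $\lceil c_0^K\gamma^{-1}\log n\rceil$ independent examples, and keep the predictor from a uniformly random round. Its expected error is at most $\gamma+\zeta$. For constant $\gamma$ and $\zeta$, and for small $\varepsilon$, the total time is $2^{O(K)}n^{0.8K}$.

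We now turn to identification. From here on, all parameters other than $n$ and $T$ are fixed. Put

$$e(1)=\frac{\omega+1}2,\qquad e(K)=\frac{\omega(K+1)}3\quad(K\ge2).$$

**Proposition 2.** *Fix $K,M,\eta,\varepsilon,\alpha$. There is a constant $L$ such that, with probability at least $1-n^{-\alpha}$, screening returns for every label a set $C$ of size at most $L$, disjoint from its forbidden set $A$, with*

$$|\hat{\mathbb E}[(y-h)\chi_B]|\le\eta\qquad\text{whenever }|B|\le K\text{ and }B\cap A=\emptyset. \tag{5}$$

*The time is $O(Tn^{e(K)+\varepsilon})$ for $n$ labels, and $O(Tn^{\omega K/3+\varepsilon})$ for one label when $K\ge3$.*

(Proof) Suppose that $B$ violates (5). With probability at least $4^{-K}$, a search masks all of $A$ and none of $B$. A box containing a tuple for $B$ then has $G_Q>2\rho^{2w}$, so a tuple is returned. With $O(\log n)$ searches per round, we may assume that no label is finished while (5) fails, and that all estimates are accurate.

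A scanned box has $G_Q\ge1.5\rho^{2w}$. By (1), it contains a tuple with

$$|c(J)|\ge\rho\,(2n^K)^{-1/(2w)}\ge\rho/(2\kappa).$$

Thus the returned character $\chi$ satisfies $|\hat{\mathbb E}[(y-h)\chi]|\ge\eta/(2\kappa)$. If $h_1$ is the conditional mean after the update, then

$$\hat{\mathbb E}h_1^2-\hat{\mathbb E}h^2=\hat{\mathbb E}(h_1-h)^2\ge\big(\hat{\mathbb E}[(h_1-h)\chi]\big)^2=\big(\hat{\mathbb E}[(y-h)\chi]\big)^2\ge\frac{\eta^2}{4\kappa^2}.$$

Since $\hat{\mathbb E}h^2\le M^2$, there are at most $(2\kappa M/\eta)^2$ updates, each adding at most $K$ genes. Scanning one box per label costs $O(n_0NT)$. The rest of the time bound follows from Proposition 1 and (1), with $\omega'$ close to $\omega$. ∎

To treat both designs together, we define a *reference law* $\mathbb P$ of $(X,X^*,X',X'^*)$, with expectation $\mathbb E$. For independent pairs, it is the law of one pair. For a time series, choose $t\in[T]$ uniformly, start at the realized state $X(t-1)$, and make two fresh steps with fresh recording errors.

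In both cases $\mathbb E[X_i'\mid X]=g_i(X)$. Also, every set $R$ of regulators satisfies

$$\mathbb P(X_R=b_R\mid X_{[n]\setminus R})\ge\delta^{|R|}. \tag{6}$$

For independent pairs, (6) follows from the chain rule. For a time series, the coordinates of $X$ are independent given $t$, and each regulator rests with probability at least $\delta$. Averaging over $t$ gives (6).

**Proposition 3.** *Fix $L',\eta,\alpha$. There is a constant $c_1$ such that, for $T\ge c_1\log n$, the following holds with probability at least $1-n^{-\alpha}$. Every function $\varphi$ with $|\varphi|\le1$ that depends on the entries of at most $L'$ genes satisfies $|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le\eta$. The same holds for independent samples from any law on binary vectors.*

(Proof) It suffices to estimate each of at most $(16n)^{L'}$ cells to accuracy $\eta16^{-L'}$. For independent samples, use Hoeffding's inequality.

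For a time series, let $I_t$ indicate that pair $t$ lies in a given cell. Let $\mathcal F_t$ be the history of true and recorded states through time $t$. The reference probability of the cell is the average over $t$ of the conditional mean of $I_t$ given $\mathcal F_{t-1}$. Since $I_t$ is $\mathcal F_{t+1}$-measurable, the centered indicators form one martingale difference sequence for even $t$ and another for odd $t$. Azuma's inequality and a union bound complete the proof. ∎

For the identification algorithm, the labels (2) are bounded by $M=(2\delta)^{-K}$. We assume the conclusion of Proposition 2, and that of Proposition 3 with $L'=L+2K+1$. In the next two proofs, the constants in error terms depend only on $K$ and $\delta$.

Screening may return genes that are merely correlated with regulators. The next proposition shows that such genes cannot hide the regulators.

**Proposition 4.** *The candidate list of gene $i$ contains a set $A\subseteq S_i$ such that $\mathbb E|g_i-g^A|\le\eta_1$, where $g^A(x)=g_i(x_A,b_{S_i\setminus A})$.*

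(Proof) Write $g=g_i$. Let $A$ be maximal among the listed subsets of $S_i$, and put $R=S_i\setminus A$. Suppose that $\mathbb E|g-g^A|>\eta_1$. Then $R\ne\emptyset$, so $A$ was expanded in step 1. There is a pattern $a$ such that, with $s=g(a,b_R)$, the function

$$\Gamma=1[X_A=a]\,|g(X)-s|$$

has mean greater than $2^{-K}\eta_1$.

The function $g$ takes only two values, and $s$ is one of them. Hence $g-s$ has a constant sign. Let $Y$ be the label (2) with this sign, these $a$ and $s$, and $p'=p$. Then

$$\mathbb E[Y\mid X,X^*_{[n]\setminus A}]=\Gamma\ge0. \tag{7}$$

One of the screened labels is uniformly within $O(\eta)$ of $Y$. Let $C$ and $h$ be its output. The set $C$ avoids $A$, and by the maximality of $A$ it also avoids $R$.

Let $\varphi$ be a function of $X_C^*$ bounded by 1. The definition of $h$, Proposition 3 and (7) give $\mathbb E[h\varphi]=\mathbb E[\Gamma\varphi]+O(\eta)$. Take $\varphi=1$, and then $\varphi=1[h<0]$. For the positive and negative parts of $h$, we obtain

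$$\mathbb Eh_+\ge2^{-K}\eta_1-O(\eta),\qquad \mathbb Eh_-=O(\eta).$$

Put $I=1[X_R=b_R]$, and let $\tilde I$ be its corrected version at rate $p$. The recording errors on $R$ are independent of $X$ and $X_C^*$. Hence, by (6),

$$\mathbb E[h\tilde I]=\mathbb E[hI]\ge\delta^K\mathbb Eh_+-\mathbb Eh_-\ge\delta^K2^{-K}\eta_1-O(\eta).$$

On the other hand, $\Gamma I=0$, so (7) gives

$$\mathbb E[Y\tilde I]=\mathbb E[\Gamma\tilde I]=\mathbb E[\Gamma I]=0.$$

The function $\tilde I$ is a combination of the $\chi_B(X^*)$ with $B\subseteq R$, with bounded coefficients. By (5) and Proposition 3, $\mathbb E[(Y-h)\tilde I]=O(\eta)$. These three estimates are incompatible when $\eta$ is small compared with $\eta_1$. ∎

**Theorem 2.** *Fix $K\ge1$, $\delta\in(0,1/2)$, $\gamma,\varepsilon\in(0,1)$ and $\alpha>0$. There is a constant $c_2$ such that, in either random design with $T\ge c_2\log n$, the identification algorithm runs in time $O(Tn^{e(K)+\varepsilon})$. With probability at least $1-n^{-\alpha}$, the following hold for every gene $i$.*

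1. *The set $\hat S_i$ contains only regulators of $i$.*
2. *It contains every $\gamma$-essential regulator of $i$.*
3. *If $S_i\ne\emptyset$ and all its members are $\gamma$-essential, then $\hat S_i=S_i$, and $|\hat g_i(a)-g_i(a)|\le\gamma$ for every pattern $a$ that occurs in at least $\gamma T$ true inputs.*

(Proof) Each target generates a bounded number of labels. Step 1 therefore needs a bounded number of calls to Proposition 2, each with one label per target. The other steps cost $O(nT)$. We apply Propositions 2 and 3 with a larger value of $\alpha$ to allow a union bound.

Fix $i$, write $g=g_i$, and let $A$ be the set from Proposition 4. Put $\mu=\min\{\mathbb P(f_i=0),\mathbb P(f_i=1)\}$.

*Association.* We have

$$\operatorname{Cov}\big(X_i'^*,\chi_B(X^*)\big)=(1-2p)^{|B|+1}\operatorname{Cov}\big(g(X),\chi_B(X)\big).$$

Its absolute value is at most $\mathbb E|g-\mathbb Eg|\le2\mu$. A gene that passes step 2 therefore has $\mu\ge\tau_1/4$.

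Conversely, suppose that $i$ has a $\gamma$-essential regulator. Comparing $f_i$ with the two constant functions gives $\mu\ge\gamma/2$. Hence

$$\operatorname{Cov}(g,g^A)\ge\delta^2\gamma/4-\eta_1\ge\delta^2\gamma/8.$$

Expanding $g^A$ in characters, we find $B\subseteq A$ with $|\operatorname{Cov}(g,\chi_B)|\ge2^{-K}\delta^2\gamma/8$. The corresponding covariance of recorded values is at least $2\tau_1$ in absolute value, so the gene passes. Thus all three assertions hold for genes that stop at step 2. For the other genes, we may assume that $\mu\ge\tau_1/4$.

*Error rate.* Since $\mathbb P(g\ne g^A)\le\eta_1/\delta$, we have $\mathbb P(g^A=b_i)\ge\tau_1/8$. So there is a pattern $a$ with $g^A(a)=b_i$ and $\mathbb P(X_A=a)\ge2\tau_2$. For this pattern,

$$\mathbb P(X_A=a,\ X_i'\ne b_i)\le\mathbb E|g-g^A|\le\eta_1.$$

The largest grid value not exceeding $p$ therefore qualifies in step 3. Hence $\hat p$ exists and $\hat p\le p$.

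Under $\mathbb P$, a table corrected at rate $\hat p$ is the true table after independent reversals with probability $(p-\hat p)/(1-2\hat p)$. This probability lies in $[p-\hat p,1/2]$. Each cell is therefore at least $p-\hat p$ times the sum of the two cells with the same input pattern. For the cell found in step 3, this gives $(p-\hat p)\tau_2/2\le2\eta_2$. All tables $\pi_{\cdot,\hat p}$ on at most $K$ inputs are consequently within $O(\eta_2/\tau_2+\eta)$ of the true ones.

*Selection.* By the choice of $\eta_2$ and $\eta$, the loss assigned to any $g'$ in step 4 is within $\eta_3$ of

$$\mathbb E(X_i'-g')^2=L_0+\mathbb E(g-g')^2,\qquad L_0:=\mathbb E(X_i'-g)^2.$$

Every score is at least $L_0-\eta_3$, and the score of $A$ is at most $L_0+2\eta_3$. Thus $A$ is retained, and $\hat S_i\subseteq A\subseteq S_i$.

Every retained set supports a function $g'$ with $\mathbb E(g-g')^2\le6\eta_3$. Round $g'$ to the nearer of the two values of $g$. This gives a Boolean rule that differs from $f_i$ with $\mathbb P$-probability at most $24\eta_3/\delta^2<\gamma/4$. By Proposition 3, it differs from $f_i$ on fewer than $\gamma T$ inputs. Every retained set therefore contains all $\gamma$-essential regulators.

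Finally, if $\hat S_i=S_i$, then $\mathbb E(g-\hat g_i)^2\le2\eta_3$. A pattern of frequency at least $\gamma$ has $\mathbb P$-probability at least $\gamma/2$. The squared error on it is at most $4\eta_3/\gamma\le\gamma^2$. ∎

A regulator is essential as soon as it acts often enough. Suppose that in at least $2\gamma T/\delta$ inputs, resetting gene $j$ to $b_j$ changes $f_i$. By (6), the reset state has at least $\delta$ times the reference probability of the original state. Any rule that omits $j$ is wrong on one of the two. By Proposition 3, $j$ is then $\gamma$-essential.

For independent pairs, every pattern of $2K$ genes has probability at least $\delta^{2K}$. The choice $\gamma=\delta^{2K}/2$ therefore recovers every regulator.

Screening also applies when there is no Boolean network behind the data.

**Theorem 3.** *Fix $K\ge1$ and $W,\gamma,\varepsilon,\alpha>0$. Each task below can be solved from $O(\log n)$ independent samples with probability at least $1-n^{-\alpha}$.*

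*(a) Let $K\ge3$, and let $(X,y)$ have any distribution on $\{0,1\}^n\times\{\pm1\}$. In time $O(n^{\omega K/3+\varepsilon})$, find a classifier that depends on a bounded number of genes and whose error exceeds that of the best $K$-junta by at most $\gamma$.*

*(b) Let $\Pr(X=x)\propto\exp\sum_{|B|\le K+1}\vartheta_B\chi_B(x)$. Assume that $\sum_{B\ni i}|\vartheta_B|\le W$ for every $i$, and that $|\vartheta_B|\ge\gamma$ for every maximal $B$ with $\vartheta_B\ne0$. In time $O(n^{e(K)+\varepsilon})$, find all pairs of genes that lie in a common $B$ with $\vartheta_B\ne0$.*

(Proof) (a) Screen $y$ and return the sign of $h$. For every $K$-junta $f$ with values $\pm1$, (5) gives

$$\hat{\mathbb E}[y\operatorname{sgn}h]=\hat{\mathbb E}|h|\ge\hat{\mathbb E}[hf]\ge\hat{\mathbb E}[yf]-2^K\eta.$$

Apply Proposition 3 and take $\eta$ small.

(b) For all $i$ together, screen $y=\chi_{\{i\}}$ with forbidden set $\{i\}$. The mean of $y$ given the other genes is $g=\tanh\psi$, where $\psi=\sum_{B\ni i}\vartheta_B\chi_{B\setminus\{i\}}$.

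Put $\bar h=\mathbb E[y\mid X_C]$. Proposition 3, applied to $\frac12(h-y)\operatorname{sgn}(h-\bar h)$, gives $\mathbb E|h-\bar h|\le2\eta$. Hence (5) holds with $\mathbb E$, $\bar h$ and $5\eta$ in place of $\hat{\mathbb E}$, $h$ and $\eta$. As in [27], we use the fact that $\tanh$ is increasing and 1-Lipschitz:

$$\mathbb E(g-\bar h)^2=\mathbb E\operatorname{Var}(g\mid X_C)\le\mathbb E\operatorname{Cov}(g,\psi\mid X_C)=\mathbb E[(y-\bar h)\psi]\le5W\eta. \tag{8}$$

Each gene takes each value with conditional probability at least $\delta=1/(1+e^{2W})$. Let $j$ be a neighbor of $i$, and choose a maximal $B\ni i,j$ with $\vartheta_B\ne0$. Write $\psi=\psi_0+\chi_{\{j\}}\psi_1$, where $\psi_0$ and $\psi_1$ do not involve $j$.

After the genes outside $B$ are fixed, the coefficient of $\chi_{B\setminus\{i,j\}}$ in $\psi_1$ is $\vartheta_B$. So $|\psi_1|\ge\gamma$ on some pattern of $B\setminus\{i,j\}$, and hence with probability at least $\delta^{K-1}$. On this event, reversing gene $j$ changes $g$ by at least $2\gamma/\cosh^2W$. Every function that omits $j$ therefore has mean square distance from $g$ at least

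$$d_0=4\delta^{K+1}\gamma^2/\cosh^4W.$$

For small $\eta$, (8) forces $C$ to contain all neighbors of $i$. Deleting a gene from $C$ then raises the least mean square error for predicting $y$ by at least $d_0$ if the gene is a neighbor, and by zero otherwise. By Proposition 3, the empirical errors distinguish the two cases. ∎

For Ising models, $K=1$, so part (b) takes time $O(n^{1.69})$ at every fixed width $W$.

Next we show that coverage alone gives no saving. We use two published results.

The first concerns *orthogonal vectors*. Given $k$ families of $N$ binary vectors, the task is to find one vector from each family such that no coordinate is 1 in all of them. The Strong Exponential Time Hypothesis (SETH) for randomized algorithms has the following consequence [28,29]. For every $k\ge2$ and $\varepsilon>0$, there is a constant $c$ such that this task cannot be solved in time $O(N^{k-\varepsilon})$ in dimension $d=c\log N$.

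The second is a protocol of Karthik, Laekhanukit and Manurangsi [23], which exists for every fixed $k$ and $a\ge1$. Each of $k$ players holds a vector in $\{0,1\}^d$. Using public coins, each sends a message of length independent of $d$ to a referee, who has at most $d/a$ bits of advice. All computations take time polynomial in $d$. If the vectors are orthogonal, some advice makes the referee always accept. Otherwise, for every advice, the referee accepts with probability at most $1/2$.

**Theorem 4.** *Assume SETH for randomized algorithms. For every $K\ge1$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ such that no algorithm with running time $n^{K+1-\varepsilon}T^{O(1)}$ finds, with probability at least $2/3$, the regulators of every time delay Boolean network of indegree at most $K$ from every error-free $\gamma$-covering data set. The delays in these data may be arbitrary. The conclusion holds already for $T=O(\log n)$.*

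(Proof) Take an orthogonal vectors instance with families $0,1,\dots,K$, in a dimension $c\log N$ for which time $O(N^{K+1-\varepsilon/3})$ is impossible. Suppose that it has a solution.

*Isolation.* For each family in turn, choose $s$ uniformly from $\{1,\dots,\lceil\log N\rceil+1\}$. Keep each vector with probability $2^{-s}$, and declare the others *void*. Suppose that $u\ge1$ vectors of the family belong to surviving solutions. When $2u\le2^s<4u$, exactly one of them is kept with probability at least $1/8$. So exactly one solution survives all the families with probability $1/\operatorname{polylog}N$. Assume that this happens.

*Messages.* Use the protocol with $a=\max\{1,2c/\varepsilon\}$, so that there are $O(N^{\varepsilon/2})$ advice strings. Repeat it $K+1$ times. A void vector sends a special message that always causes rejection. Let $\Sigma$ be the resulting message alphabet, which has constant size. With the right advice, the solution is always accepted, and every other tuple is accepted with probability at most $2^{-K-1}$.

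*Data.* Put $n=KN$. Associate the $n$ input bits with the vectors of families $1,\dots,K$. Associate the $n$ output bits with family 0, padded with void vectors. Generate each pair independently as follows.

1. Toss the public coins and compute the message of every vector.
2. For each family $l$, choose a uniformly random subset $\Lambda_l\subseteq\Sigma$. If the referee accepts some element of $\Lambda_0\times\dots\times\Lambda_K$, replace all these subsets by $\emptyset$.
3. Set the bit of a vector in family $l$ by an independent fair coin if its message is in $\Lambda_l$, and to 0 otherwise.

Let the solution consist of output gene $i^*$ and input genes $S^*$. Their $K+1$ bits are never all 1. The data are therefore consistent with the prerequisite network whose resting values are 0 and whose rules are

$$f_{i^*}=\bigvee_{j\in S^*}\bar x_j,\qquad f_i\equiv1\quad(i\ne i^*).$$

*Coverage.* Fix an allowed combination on $2K$ inputs and one output. The vectors whose bits are required to be 1 do not contain the solution. They form at most $2^K$ tuples with one vector from each family. With probability at least $1/2$, all these tuples are rejected.

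With probability $2^{-(K+1)|\Sigma|}$, each $\Lambda_l$ consists exactly of the messages of the required vectors in family $l$. When both events occur, the subsets are not emptied, and step 3 produces the combination with probability at least $2^{-2K-1}$.

Thus every allowed combination has probability at least a constant $2\gamma>0$. There are $n^{O(1)}$ combinations, so $O(\log n)$ pairs are $\gamma$-covering with high probability.

*Conclusion.* Run the supposed algorithm for every advice string, stopping it at its time bound. For each gene reported to have one regulator in each of the families $1,\dots,K$, test the corresponding tuple directly. Repeating the whole construction $\operatorname{polylog}N$ times finds a solution with high probability, in time $N^{K+1-\varepsilon/2}\operatorname{polylog}N$. This is a contradiction. ∎

### Example with Noisy Parity

The following example shows what a smaller exponent in Theorem 2 would require. Let one gene copy the parity of $K$ others without delay. Let every other gene have $f_j\equiv1$ and $q_j=1/2$. With high probability, the $K$ regulators are $1/4$-essential.

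This time series can be simulated from uniform examples of an unknown parity of $K+1$ variables, with labels reversed with probability $\big(1-(1-2p)^{K+1}\big)/2$. Keep only the examples with label 0. They are uniform except that the unknown parity has bias $(1-2p)^{K+1}$.

Split the genes at random into two groups. Record the first group of example $t$ at time $t$, and the second group at time $t+1$. With constant probability, exactly one variable of the parity falls in the second group. The record then has exactly the law of the noisy time series above, started from a uniform state.

Hence any exponent for the task of Theorem 2 is also an exponent for noisy parities of size $K+1$ at this noise rate. For $K\ge2$, Theorem 2 attains the exponent $\omega(K+1)/3$ that the methods of [6–8] give for this one instance.

### Conclusions

The exhaustive search of Chueh and Lu has the optimal exponent, under SETH, if the data are promised only to satisfy their coverage condition. Prediction is easier. On arbitrary error-free inputs with arbitrary delays, the exponent for one gene falls from $K$ to $\omega K/3$ for $K\ge3$.

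Random delays bring the same saving to identification. A delayed regulator sometimes rests while the genes correlated with it do not, so those genes cannot substitute for it. For $K\ge2$, this gives the exponent $\omega(K+1)/3$ for finding all essential regulators from one noisy time series.

These results are asymptotic. They rely on fast matrix multiplication, the constants in Theorems 2 and 3 grow very quickly with $K$, and we have not tested the algorithms on expression data. For time series, Theorem 2 does not cover regulators that respond without delay. It remains open whether prediction without noise or delays admits an exponent below that of noisy parity under every input distribution.
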